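\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\SetKwInput{KwInput}{Input}
\SetKwInput{KwOutput}{Output}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathop{\bf E\/}}
\newcommand{\F}{\mathbb F}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\BW}{\mathrm{BW}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\eps}{\varepsilon}
\newcommand{\stabset}{\mathcal S}

\title{$\NP$-Hardness of Stabilizer Rank and of\\ Non-Euclidean Decoding in the Stabilizer Lattice}
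\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how hard it is to express a vector of $N=2^n$ explicitly given amplitudes in terms of $n$-qubit stabilizer states. We prove the following.
\begin{itemize}
\item Computing the exact stabilizer rank is $\NP$-hard under randomized reductions. For every fixed $\eps>0$, this holds for integer amplitudes of $O(N^{\eps})$ bits, and even if the answer may be off by an additive $N^{1-\eps}/2$.
\item Under the randomized exponential time hypothesis, the same problem cannot be solved in time $2^{2^{(1-\eps)n}}$. Exhaustive search takes time $2^{O(n^22^n)}$, so it is essentially optimal.
\item The closest vector problem on the Barnes--Wall lattices, which are generated by the stabilizer states, is $\NP$-hard under randomized reductions in the $\ell_p$ norm, for $p=\infty$ and for every fixed rational $p\ge1$ other than $2$.
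\end{itemize}
These results give a formal connection between stabilizer approximation and the closest vector problem, a question raised by Grewal, Iyer, Kretschmer, and Liang. We do not settle the Euclidean case of the lattice problem, or the complexity of approximate stabilizer rank at constant error.
\end{abstract}

\section{Introduction}

Many classical algorithms for simulating quantum circuits begin by writing a quantum state as a linear combination of stabilizer states \cite{BSS16,BBC19}. Their running time grows with the number of terms. The smallest possible number of terms for a state $\psi$ is its \emph{stabilizer rank} $\chi(\psi)$. Good decompositions are usually found by computer search on a few qubits, where all $N=2^n$ amplitudes can be written down, and are then extended to larger systems by tensor products.

Grewal, Iyer, Kretschmer, and Liang \cite{GIKL24} used Bell difference sampling to attack the one-term version of this search, which is to find the stabilizer state nearest to $\psi$. They suggested that their algorithm, combined with matching pursuit, might uncover better decompositions of magic states. They also observed that their problem resembles the closest vector problem (CVP) on lattices, which is $\NP$-hard \cite{vEB81,ABSS97}, and asked whether the resemblance can be made formal.

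With one term and explicit amplitudes, $\NP$-hardness is not to be expected. There are only $N^{O(\log N)}$ stabilizer states, so exhaustive search takes quasipolynomial time. With many terms there are two natural analogues of CVP. One can allow arbitrary coefficients and minimize the number of terms, which gives stabilizer rank. Or one can allow any number of terms and require integer coefficients. This is literally CVP, on the lattice that the stabilizer states generate.

In this work we prove hardness for both. In each problem the dictionary of stabilizer states is fixed by $n$, so a reduction has no control over it and must encode everything in the target vector.

\subsection{Our Results}

\subsubsection*{Hardness of Stabilizer Rank}

The only general method known for computing stabilizer rank is to try all sets of stabilizer states, which takes time $2^{O(n^22^n)}$. Our first result says that, in the worst case, there is essentially no better method.

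\begin{theorem}[Informal version of Theorem~\ref{thm:rank} and Corollary~\ref{cor:eth}]\label{thm:rank-intro}
Fix $\eps>0$. Given $K$ and a vector $\psi$ of $N=2^n$ integer amplitudes with $O(N^\eps)$ bits each, it is $\NP$-hard under randomized reductions to distinguish $\chi(\psi)\le K$ from $\chi(\psi)>K+N^{1-\eps}$. Under the randomized exponential time hypothesis, no algorithm does so in time $2^{2^{(1-\eps)n}}$.
\end{theorem}

Deciding whether $\chi(\psi)\le K$ is in $\NP$, since a proposed set of stabilizer states can be checked by linear algebra. So this problem is $\NP$-complete under randomized reductions. Theorem~\ref{thm:rank-intro} can also be read as a statement about nearest states. The Euclidean distance from $\psi$ to the nearest superposition of $K$ stabilizer states is zero exactly when $\chi(\psi)\le K$. Hence that distance is hard to approximate within any multiplicative factor when $K$ is part of the input.

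To our knowledge, stabilizer rank was not previously known to be $\NP$-hard. Sparse linear solutions are hard to find when the dictionary is part of the input \cite{Nat95}, but that says nothing about a fixed dictionary. The closest result for stabilizer states that we know of is due to Leone, Eisert, and Oliviero \cite{LEO26}. They show, under the exponential time hypothesis, that deciding membership in the stabilizer polytope requires time $\exp(\Omega(n^2))$. That bound is quasipolynomial in $N$, whereas ours is nearly exponential in $N$. On the algorithmic side, the nearest stabilizer state can be found efficiently from copies when the fidelity is constant \cite{CGYZ25}, and states of rank $O(\log n)$ can be learned efficiently \cite{Dut26}. Our hard instances have rank close to $N$.

The theorem concerns exact rank and uses high-precision amplitudes. It does not give lower bounds for any particular magic state.

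\subsubsection*{The Closest Vector Problem in the Stabilizer Lattice}

With suitable phases and scaling, the $n$-qubit stabilizer states are the shortest vectors of the \emph{Barnes--Wall lattice} $\BW_n$, and they generate it \cite{BW59,KS24}. Kalra and Sinha \cite{KaS25} recently used this fact to study stabilizer rank. The lattice is also a classical object in communication theory. It has polynomial-time Euclidean decoders up to half its minimum distance \cite{MN08}, and list decoders up to any fixed fraction, less than one, of the radius at which the lists become superpolynomial \cite{GP17}. Our second result concerns decoding with no promise on the distance.

\begin{theorem}[Informal version of Theorem~\ref{thm:cvp}]\label{thm:cvp-intro}
Let $p=\infty$, or let $p\ge 1$ be a fixed rational number other than $2$. Given a target $t\in\R^{2N}$ and a radius, it is $\NP$-hard under randomized reductions to decide whether $\BW_n$ has a point within that $\ell_p$ distance of $t$.
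\end{theorem}

Micciancio \cite{Mic01} showed that CVP is hard on some fixed families of lattices, built for that purpose. We are not aware of an earlier $\NP$-hardness result for the Barnes--Wall family in any norm.

The case $p=2$ is the most natural one for quantum states, and here we fall short. For that norm we obtain hardness only when the input may also assign weights to the coordinates (Corollary~\ref{cor:weighted}). Section~\ref{sec:discussion} explains where the argument stops.

\subsection{Our Techniques}

Both reductions start from exact hitting set, which is also the starting point of Arora, Babai, Stern, and Sweedyk \cite{ABSS97} for CVP. In both, it is easy to turn a solution into a good decomposition. The difficulty is to exclude decompositions that exploit unforeseen cancellations among stabilizer states. These cancellations are poorly understood: the best lower bounds on the rank of magic states are only about quadratic in $n$ \cite{MT24}. We avoid analyzing them by using randomness and counting.

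\paragraph{Hardness of Stabilizer Rank}
We first prove hardness for vectors with ``don't care'' entries. Each vertex of a hypergraph receives a random quadratic form, which serves as a key. For each edge, we create entries whose sign is a bit that has been masked separately with the key of each vertex in the edge. Unmasking with one key is a quadratic phase on an affine subspace, so it costs one stabilizer state. An exact hitting set of size $k$ therefore gives a decomposition with $k$ terms.

Conversely, any function that gets all the signs right must determine as many independent linear combinations of the keys as there are vertices in a smallest hitting set. A key and a stabilizer state both carry $\Theta(n^2)$ bits, so a sufficiently large constant gap in the hitting set problem survives. To remove the ``don't care'' entries, we fill them with large random integers. Up to a small total error, each of them raises the rank by exactly one.

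The idea of masking shares with random keys and then counting descriptions comes from Hirahara's proof that partial circuit minimization is $\NP$-hard \cite{Hir22}. Passing from partial to total functions is a standard step for restricted circuit classes, as in \cite{HOS18}. Lovitz and Steffan \cite{LS22} used large amplitudes to force high stabilizer rank. What is specific to our setting is that quadratic keys nearly saturate the description length of a stabilizer state, and that the cost of the filled entries can be accounted for additively.

\paragraph{The Closest Vector Problem in the Stabilizer Lattice}
The lattice $\BW_n$ has a triangular basis, which lets us encode exact hitting set using three kinds of coordinates: pinned, binary, and free. We need to give these kinds different priorities, although the norm treats all coordinates alike. To do so we repeat every coordinate many times and add random noise to the repeated targets.

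Modulo a power of two, a Barnes--Wall vector is a low-degree polynomial. There are too few of these to correlate with the noise. So a coordinate with noise $\pm A$ effectively pays $\frac12(|u+A|^p+|u-A|^p)$ for a deviation $u$. For $1<p<\infty$ and small $u$, this is a constant plus $\Theta(A^{p-2}u^2)$. The noise thus acts as an adjustable weight whenever $p\ne2$.

\section{Preliminaries}

We write $N=2^n$ and identify vectors in $\C^N$ with functions on $\F_2^n$. Logarithms are base $2$. A \emph{stabilizer vector} is a nonzero multiple of a stabilizer state, and $\stabset_n$ is the set of $n$-qubit stabilizer states up to phase. We need only two standard facts about them; see \cite{BBC19,AG04}.

\begin{fact}\label{fact:stab}
If $U\subseteq\F_2^n$ is an affine subspace and $q:\F_2^n\to\F_2$ has degree at most $2$, then $x\mapsto \mathbf 1_U(x)(-1)^{q(x)}$ is a stabilizer vector. Moreover, $|\stabset_n|=2^{n^2/2+O(n)}$. In particular, $2N|\stabset_n|\le 2^{n^2}$ for large $n$.
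\end{fact}

\begin{definition}[Partial stabilizer rank]
For $T\subseteq\F_2^n$ and $\lambda:T\to\C$, let $\chi_T(\lambda)$ be the least number of stabilizer vectors whose restrictions to $T$ have $\lambda$ in their span. The \emph{stabilizer rank} $\chi$ is the case $T=\F_2^n$.
\end{definition}

The \emph{randomized exponential time hypothesis} (rETH) says that, for some $c>0$, no bounded-error algorithm decides 3SAT on formulas with $m$ clauses in time $2^{cm}$. This is equivalent to the usual formulation in terms of variables \cite{IPZ01}.

\subsection{Hitting Sets}

A hypergraph $(V,E)$, possibly with repeated edges, is \emph{$\Delta$-bounded} if every edge has between $1$ and $\Delta$ vertices and every vertex lies in between $1$ and $\Delta$ edges. A \emph{hitting set} is a set of vertices that meets every edge. It is \emph{exact} if it meets every edge exactly once.

Greedy coloring of a $\Delta$-bounded hypergraph gives a map $s:V\to\{1,\dots,\Delta^2\}$ that is injective on every edge. We call $s(v)$ the \emph{slot} of $v$.

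\begin{fact}[{\cite[Problem SP2]{GJ79}}]\label{fact:x3c}
Deciding whether a $3$-bounded hypergraph has an exact hitting set is $\NP$-complete.
\end{fact}

This is exact cover by $3$-sets with each element in at most three sets, with the roles of sets and elements exchanged. We also need a gap version with almost linear blowup. It follows from the PCP theorem of Moshkovitz and Raz \cite{MR10} by standard arguments, which we give in Appendix~\ref{app:gap}.

\begin{lemma}\label{lem:gap}
For every integer $g\ge1$ there are a constant $\Delta$ and a randomized polynomial-time reduction with the following behavior. It maps a 3CNF formula with $m$ clauses to an integer $k$ with $m\le k\le m^{1+o(1)}$ and a $\Delta$-bounded hypergraph with $|V|,|E|\le\Delta k$.
\begin{enumerate}
\item If the formula is satisfiable, the hypergraph has an exact hitting set of size $k$.
\item Otherwise, with probability $1-o(1)$, every hitting set has size greater than $gk$.
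\end{enumerate}
\end{lemma}

\subsection{Quadratic Forms}

Let $\mathcal Q_r$ be the space of polynomials $\sum_{a<b}q_{ab}z_az_b$ on $\F_2^r$, so that $|\mathcal Q_r|=2^{r(r-1)/2}$. Few of them correlate with any one bounded function. This is a weak form of the list-decoding bound of Gopalan, Klivans, and Zuckerman \cite{GKZ08}, and we include their short argument.

\begin{lemma}\label{lem:list}
Fix $\theta\in(0,1]$. For every $F:\F_2^r\to[-1,1]$, at most $2^{O_\theta(r)}$ forms $q\in\mathcal Q_r$ satisfy $|\E_zF(z)(-1)^{q(z)}|\ge\theta$.
\end{lemma}

\begin{proof}
The rank of $q$ is the rank of the matrix $M_q$ of the bilinear form $q(z+h)+q(z)+q(h)$. This matrix determines $q$. We have
\[
\big|\E_z(-1)^{q(z)}\big|^2\le\Pr_h[M_qh=0]=2^{-\mathrm{rank}(q)}.
\]
Let $R=\lceil2\log(2/\theta^2)\rceil$. Among the correlating forms, choose a maximal family $q_1,\dots,q_J$ whose pairwise sums have rank greater than $R$. The functions $(-1)^{q_j}$ then have pairwise correlations at most $\theta^2/2$ in absolute value. Sum them with signs chosen to align with $F$. Cauchy--Schwarz gives $(J\theta)^2\le J+J^2\theta^2/2$, so $J\le2/\theta^2$.

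Every correlating form differs from some $q_j$ by a form of rank at most $R$. There are at most $2^{2rR}$ matrices of rank at most $R$.
\end{proof}

\subsection{The Barnes--Wall Lattices}

Let $\varpi=1+i$, and identify points of $\F_2^n$ with subsets of $\{1,\dots,n\}$.

\begin{definition}[Barnes--Wall lattice]
$\BW_n$ is the set of functions $f:\F_2^n\to\Z[i]$ of the form
\begin{equation}\label{eq:bw}
f(X)=\sum_{S\subseteq X}\varpi^{|S|}c_S,\qquad c_S\in\Z[i].
\end{equation}
We view $\BW_n$ as a lattice in $\R^{2N}$ by taking real and imaginary parts as separate \emph{real coordinates}. All $\ell_p$ norms refer to these coordinates.
\end{definition}

This is the $n$-fold tensor power of the $\Z[i]$-lattice spanned by $(1,1)$ and $(0,\varpi)$. Its shortest Euclidean vectors are the stabilizer states, scaled to length $2^{n/2}$ and given suitable phases \cite[Theorem 3.4]{KS24}. They include the basis vectors in \eqref{eq:bw}. Our proofs use only the definition and the following consequences.

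\begin{fact}\label{fact:bw}
Let $M=2^j$.
\begin{enumerate}
\item If $j\ge n$, then $M\Z[i]^N\subseteq\BW_n$.
\item If $F\in\BW_{n+a}$, then $F(\cdot,y)\in\BW_n$ and $F(x,\cdot)\in\BW_a$ for all $x,y$. If $f\in\BW_n$, then $(x,y)\mapsto f(x)$ is in $\BW_{n+a}$.
\item Reducing the vectors of $\BW_a$ entrywise modulo $M$ gives at most $M^{2\sum_{d<2j}\binom ad}$ different results.
\end{enumerate}
\end{fact}

\begin{proof}
The first item follows from M\"obius inversion, since $\varpi^n$ divides $M$. The second is immediate from \eqref{eq:bw}. For the third, $M$ divides $\varpi^{|S|}$ when $|S|\ge2j$. So only the residues $c_S\bmod M$ with $|S|<2j$ matter.
\end{proof}

\section{Hardness of Stabilizer Rank}

We first show how to fill in a partial vector. We then encode a hypergraph as a partial vector and analyze its rank.

\subsection{From Partial to Total Vectors}

\begin{lemma}\label{lem:fill}
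Let $n$ be large, $T\subseteq\F_2^n$, $\lambda:T\to\{\pm1\}$, and $k\ge1$. Put $B=\lceil2Nn^2/k\rceil$. Extend $\lambda$ to a vector $\psi$ by choosing the entries outside $T$ independently and uniformly from $\{1,\dots,2^B\}$.
\begin{enumerate}
\item We always have $\chi(\psi)\le N-|T|+\chi_T(\lambda)$.
\item If $\chi_T(\lambda)>3k$, then $\chi(\psi)>N-|T|+2k$, except with probability $2^{-Nn^2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first item, take an optimal decomposition of $\lambda$ and correct each entry outside $T$ with one computational basis state.

For the second, fix a subspace $W$ spanned by at most $N-|T|+2k$ stabilizer vectors. Let $W|_T$ be its restriction to $T$. If $\lambda\notin W|_T$, then $\psi\notin W$. So suppose that $\lambda\in W|_T$. The space $W|_T$ has a basis of restricted stabilizer vectors, and hence $\dim W|_T\ge\chi_T(\lambda)>3k$. Therefore
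\[
W_0=\{w\in W:w|_T=0\}
\]
has dimension less than $N-|T|-k$.

The extensions of $\lambda$ that lie in $W$ form a coset of $W_0$. On this coset, some $k$ of the entries outside $T$ are determined by the others. Thus $\Pr[\psi\in W]\le2^{-Bk}\le2^{-2Nn^2}$. There are at most $|\stabset_n|^N\le2^{Nn^2}$ choices of $W$, and a union bound finishes the proof.
\end{proof}

\subsection{Encoding a Hypergraph}\label{subsec:encoding}

Fix a $\Delta$-bounded hypergraph $(V,E)$ with slots $s(v)$. We give the edges short addresses, in such a way that a vertex can recognize its own edges by an affine condition.

\begin{lemma}\label{lem:address}
Suppose $2^\ell>2^\Delta(|V|+\Delta|E|)$. In time $\poly(2^\ell)$ one can find distinct addresses $\alpha(e)\in\F_2^\ell$ and affine subspaces $U_v\subseteq\F_2^\ell$ such that $\alpha(e)\in U_v$ if and only if $v\in e$.
\end{lemma}

\begin{proof}
Assign addresses one edge at a time. At each stage, let $U_v$ be the affine span of the addresses already given to edges containing $v$. If $U_v$ is nonempty, let $U_v^0$ be the parallel linear subspace. Both have at most $2^\Delta$ points.

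For the next edge $e$, choose $\alpha(e)$ outside the following sets:
\begin{itemize}
\item every current $U_v$;
\item every $\alpha(e')+U_v^0$, where $e'$ is an earlier edge and $v\in e$ has $U_v\ne\emptyset$.
\end{itemize}
These sets contain fewer than $2^\ell$ points in total. The first condition makes the address new and keeps it out of $U_v$ for $v\notin e$. For $v\in e$, the points added to $U_v$ form the set $\alpha(e)+U_v^0$, or just $\{\alpha(e)\}$ if $U_v$ was empty. By the two conditions, this set contains no earlier address.
\end{proof}

Let $r$ be a parameter and put $n=\ell+\Delta^2+r$. Write points of $\F_2^n$ as triples $(u,y,z)$ with $u\in\F_2^\ell$, $y\in\F_2^{\Delta^2}$, and $z\in\F_2^r$.

\begin{definition}[Masked instance]\label{def:masked}
Choose independent uniform \emph{keys} $q_v\in\mathcal Q_r$ for $v\in V$. For $e\in E$, $z\in\F_2^r$, and $b\in\F_2$, define $y=y(e,z,b)$ by
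\[
y_{s(v)}=b+q_v(z)\quad\text{for }v\in e,
\]
with all other entries of $y$ equal to $0$. Let $T$ be the set of all points $(\alpha(e),y(e,z,b),z)$, and let $\lambda$ take the value $(-1)^b$ at such a point.
\end{definition}

The points for different triples $(e,z,b)$ are distinct, so $\lambda$ is well defined.

\begin{lemma}[Completeness]\label{lem:complete}
If the hypergraph has an exact hitting set of size $k$, then $\chi_T(\lambda)\le k$ for every choice of keys.
\end{lemma}

\begin{proof}
By Fact~\ref{fact:stab}, each function
\[
\phi_v(u,y,z)=\mathbf 1_{U_v}(u)\,(-1)^{y_{s(v)}+q_v(z)}
\]
is a stabilizer vector. At the point associated with $(e,z,b)$, it equals $(-1)^b$ if $v\in e$, and it equals $0$ otherwise. Sum these vectors over the exact hitting set.
\end{proof}

\subsection{Soundness}

Although the coefficients in a decomposition are arbitrary complex numbers, only finitely many candidate functions need to be considered.

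\begin{lemma}\label{lem:family}
For large $n$ and every $k'\ge1$, there is a family $\mathcal H$ of at most $2^{k'n^2}$ functions $\F_2^n\to\{-1,0,1\}$ with the following property. Whenever $T$ is nonempty and $\lambda:T\to\{\pm1\}$ has $\chi_T(\lambda)\le k'$, some $h\in\mathcal H$ satisfies $h|_T=\lambda$.
\end{lemma}

\begin{proof}
Consider every choice of $k'$ stabilizer states, $k'$ points, and $k'$ signs, allowing repetitions. Let $W$ be the span of the states. If some element of $W$ takes the given signs at the given points, take the one of least norm. Replace its values outside $\{\pm1\}$ by $0$, and put the result in $\mathcal H$. By Fact~\ref{fact:stab}, $|\mathcal H|\le(2N|\stabset_n|)^{k'}\le2^{k'n^2}$.

Now suppose that $w\in W$ restricts to $\lambda$. Since $\dim W\le k'$, there are $k'$ points of $T$ whose evaluation functionals on $W$ span those of all points of $T$. Any element of $W$ that agrees with $w$ at these points agrees with $w$ on all of $T$. So the corresponding member of $\mathcal H$ restricts to $\lambda$.
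\end{proof}

Next we show that a fixed function is very unlikely to fit the masked instance when all hitting sets are large.

\begin{lemma}\label{lem:fit}
Suppose that every hitting set has size at least $d$. For every fixed $h:\F_2^n\to[-1,1]$,
\[
\Pr_{\text{keys}}\big[h|_T=\lambda\big]\le\Big(|E|\cdot2^{-r^2/2+O_\Delta(r)}\Big)^{d}.
\]
\end{lemma}

\begin{proof}
Fix an edge $e$, and consider those $y$ that vanish outside the slots of $e$. Fourier expansion in the remaining entries of $y$ gives
\[
h(\alpha(e),y,z)=\sum_{O\subseteq e}F_{e,O}(z)\,(-1)^{\sum_{v\in O}y_{s(v)}},\qquad|F_{e,O}(z)|\le1 .
\]
The functions $F_{e,O}$ do not depend on the keys. Write $q_O=\sum_{v\in O}q_v$. If $h|_T=\lambda$, then for every $z$,
\[
1=\frac12\sum_{b\in\F_2}(-1)^b\,h\big(\alpha(e),y(e,z,b),z\big)=\sum_{\substack{O\subseteq e\\|O|\text{ odd}}}F_{e,O}(z)(-1)^{q_O(z)}.
\]
Averaging over $z$ shows that there is a nonempty $O=O(e)\subseteq e$ with
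\begin{equation}\label{eq:corr}
\big|\E_zF_{e,O}(z)(-1)^{q_O(z)}\big|\ge2^{-\Delta}.
\end{equation}

Let $L\subseteq\F_2^V$ be the span of the indicator vectors of the sets $O(e)$. There is a set $I$ of $\dim L$ coordinates on which $L$ projects injectively. Every nonzero vector of $L$ is nonzero somewhere on $I$. So $I$ meets every $O(e)$, and hence every edge. It follows that $\dim L\ge d$.

Thus, if $h|_T=\lambda$, there are $d$ pairs $(e,O)$ that satisfy \eqref{eq:corr} and whose sets $O$ have linearly independent indicator vectors. There are at most $(2^\Delta|E|)^d$ such sequences of pairs. For a fixed sequence, linear independence makes the $d$ forms $q_O$ independent and uniform in $\mathcal Q_r$. By Lemma~\ref{lem:list}, each satisfies \eqref{eq:corr} with probability at most $2^{O_\Delta(r)}/|\mathcal Q_r|$. A union bound gives the claim.
\end{proof}

\subsection{The Reduction}

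We now combine these pieces. The keys occupy only a small fraction of the qubits, which keeps $N$ close to the size of the formula. We pay for this with a larger constant gap $g$.

\begin{algorithm}[ht]
\caption{Reduction from 3SAT to stabilizer rank}\label{alg:rank}
\KwInput{A 3CNF formula with $m$ clauses; a constant $\eps\in(0,1)$}
\KwOutput{A vector $\psi\in\Z^N$ and a threshold $K$}
Let $\gamma=\eps/2$ and $g=\lceil42/\gamma^2\rceil$

Apply Lemma~\ref{lem:gap} to obtain $k$ and a $\Delta$-bounded hypergraph

Compute addresses by Lemma~\ref{lem:address}, with $\ell=\log k+O(1)$

Sample the masked instance $(T,\lambda)$ of Definition~\ref{def:masked}, with $r=\lceil\gamma\log k\rceil$

Extend $\lambda$ to $\psi$ as in Lemma~\ref{lem:fill}

\Return{$\psi$ and $K=N-|T|+k$}
\end{algorithm}

\begin{theorem}\label{thm:rank}
Fix $\eps\in(0,1)$. Algorithm~\ref{alg:rank} runs in polynomial time. For large $m$, its output has $N\le m^{1+\eps}$ entries, each of absolute value at most $2^{N^\eps}$, and the following hold.
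\begin{enumerate}
\item If the formula is satisfiable, then $\chi(\psi)\le K$.
\item Otherwise, $\chi(\psi)>K+N^{1-\eps}$ with probability $1-o(1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We have $n=(1+\gamma)\log k+O(1)$, so $N=\Theta(k^{1+\gamma})$. For large $m$, it follows that
\[
n\le2\log k,\qquad N\le m^{1+\eps},\qquad k\ge N^{1-\eps},\qquad\lceil2Nn^2/k\rceil\le N^\eps .
\]
Every step takes polynomial time. The first item follows from Lemmas~\ref{lem:gap}, \ref{lem:complete}, and~\ref{lem:fill}.

Suppose that the formula is unsatisfiable. With probability $1-o(1)$, every hitting set has size greater than $gk$. Condition on this event. Since $|E|\le\Delta k$, Lemma~\ref{lem:fit} shows that a fixed function fits $(T,\lambda)$ with probability at most
\[
2^{-gk\,(r^2/2-O(\log k))}\le2^{-gk\gamma^2(\log k)^2/3}\le2^{-14k(\log k)^2}
\]
for large $k$. The family in Lemma~\ref{lem:family} with $k'=3k$ does not depend on the keys, and has at most $2^{3kn^2}\le2^{12k(\log k)^2}$ members. Hence $\chi_T(\lambda)>3k$, except with probability $2^{-2k(\log k)^2}$. By Lemma~\ref{lem:fill}, with probability $1-o(1)$,
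\[
\chi(\psi)>N-|T|+2k=K+k\ge K+N^{1-\eps}.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:eth}
Assume rETH and fix $\eps\in(0,1)$. No bounded-error algorithm running in time $2^{N^{1-\eps}}$ distinguishes $\chi(\psi)\le K$ from $\chi(\psi)>K+N^{1-\eps}$ for integer vectors with entries bounded by $2^{N^\eps}$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:rank}, such an algorithm would decide 3SAT in time $\poly(m)+2^{m^{1-\eps^2}}$.
\end{proof}

\section{The Closest Vector Problem in the Stabilizer Lattice}

We first encode exact hitting set as a system of constraints on the entries of a lattice vector. We then show that a random target can enforce these constraints.

\subsection{Prescribing the Entries of a Lattice Vector}\label{subsec:constraints}

Fix a $3$-bounded hypergraph $(V,E)$ with slots in $\{1,\dots,9\}$. Let $\rho=O(\log|V|)$ be a positive multiple of $8$ with $2^\rho\ge|V|$. Put
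\[
D=\varpi^\rho=2^{\rho/2},\qquad B=D|V|,\qquad n=18\rho .
\]
Divide $\{1,\dots,n\}$ into nine blocks of size $2\rho$. Give the vertices distinct $\rho$-bit names. Let $S_v$ be the subset of block $s(v)$ whose indicator string is the name of $v$ followed by its complement. Then $|S_v|=\rho$.

For an edge $e$, let $X_e=\bigcup_{v\in e}S_v$. Since the vertices of $e$ have different slots, $S_v\subseteq X_e$ if and only if $v\in e$. Call $f\in\BW_n$ \emph{valid} if it satisfies the following conditions.
\begin{enumerate}
\item[(i)] $f(X)=0$ whenever $|X|\le\rho$ and $X$ is not one of the sets $S_v$.
\item[(ii)] $f(X_e)=D$ for every edge $e$.
\item[(iii)] $f(X)\in\{0,D\}$ whenever $X\subseteq X_e$ for some edge $e$.
\end{enumerate}

\begin{lemma}\label{lem:valid}
Condition (i) implies that all entries of $f$ lie in $D\Z[i]$. A valid vector exists if and only if the hypergraph has an exact hitting set. In that case, there is a valid vector whose entries are real and lie in $[0,B]$.
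\end{lemma}

\begin{proof}
By induction on $|S|$ in \eqref{eq:bw}, condition (i) forces $c_S=0$ for all $|S|\le\rho$ other than the sets $S_v$. Every remaining term is divisible by $\varpi^\rho=D$.

Given an exact hitting set $I$, set $c_{S_v}=1$ for $v\in I$ and set all other coefficients to $0$. Then $f(X)=D\cdot|\{v\in I:S_v\subseteq X\}|$. This vector is valid and has entries in $[0,B]$.

Conversely, suppose $f$ is valid. By (iii), $c_{S_v}=f(S_v)/D\in\{0,1\}$. We claim that $c_X=0$ for all $X\subseteq X_e$ with $|X|>\rho$. By induction on $|X|$,
\[
\varpi^{|X|-\rho}c_X=\frac{f(X)}D-\sum_{v:S_v\subseteq X}c_{S_v}.
\]
If $X$ contains at most one set $S_v$, the right side has absolute value at most $1$, whereas $|\varpi^{|X|-\rho}|\ge\sqrt2$. Otherwise $|X|\ge2\rho$. The right side then has absolute value at most $3$, whereas $|\varpi^{|X|-\rho}|\ge16$. In both cases the Gaussian integer $c_X$ must be $0$.

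Condition (ii) now says that $\sum_{v\in e}c_{S_v}=1$ for every edge. So $\{v:c_{S_v}=1\}$ is an exact hitting set.
\end{proof}

We sort the $2N$ real coordinates $c$ into three types, and give each a center $w_c$.
\begin{enumerate}
\item \emph{Pinned} coordinates are the real parts fixed by (i) or (ii), and the imaginary parts at all constrained points. The center is the required value.
\item \emph{Binary} coordinates are the remaining real parts constrained by (iii). The center is $D/2$.
\item \emph{Free} coordinates are all the others. The center is $0$.
\end{enumerate}
Suitably separated penalties for the three types detect validity.

\begin{lemma}\label{lem:penalty}
Let $W_1,W_2,W_3:\R\to\R$ be even convex functions that vanish at $0$ and satisfy
\begin{equation}\label{eq:separation}
W_1(1)\ge8N\,W_2(B),\qquad W_2(1)\ge8N\,W_3(B).
\end{equation}
Let $\Psi(f)=\sum_cW_{\mathrm{type}(c)}(f_c-w_c)$. Let $\theta=n_2W_2(D/2)$, where $n_2$ is the number of binary coordinates. Then the valid vector of Lemma~\ref{lem:valid}, if it exists, has $\Psi(f)\le\theta+W_2(1)/4$. Every invalid $f\in\BW_n$ has $\Psi(f)\ge\theta+W_2(1)$.
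\end{lemma}

\begin{proof}
Each $W_j$ is nonnegative, and is nondecreasing and superadditive on $[0,\infty)$. The valid vector pays nothing on pinned coordinates, exactly $\theta$ on binary coordinates, and at most $2NW_3(B)\le W_2(1)/4$ on free coordinates.

If $f$ is wrong on a pinned coordinate, then $\Psi(f)\ge W_1(1)\ge8NW_2(B)\ge\theta+W_2(1)$. Otherwise (i) holds, so all entries are multiples of $D$. Every binary coordinate then costs at least $W_2(D/2)$. If $f$ is invalid, one of them lies outside $\{0,D\}$ and costs at least $W_2(3D/2)\ge W_2(D/2)+W_2(1)$.
\end{proof}

Taking each $W_j$ to be a suitable multiple of $u^2$ and applying Fact~\ref{fact:x3c}, we already obtain the following.

\begin{corollary}\label{cor:weighted}
Given positive weights $\omega_c$, a target $w$, and a threshold, it is $\NP$-hard to decide whether some $f\in\BW_n$ has $\sum_c\omega_c(f_c-w_c)^2$ at most the threshold.
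\end{corollary}

\subsection{Random Targets Simulate Penalties}

Let $M=2^j$, and let $[u]$ be the representative of $u$ modulo $M$ in $(-M/2,M/2]$. Suppose each real coordinate $c$ of $\BW_n$ has a distribution $\nu_c$ on $\Z$. For a loss function $L:\Z\to[0,\Lambda]$, define
\[
\cost(f)=\sum_c\E_{\tau\sim\nu_c}L\big([f_c-\tau]\big).
\]
We build a target $t$ for the larger lattice $\BW_{n+a}$. Its real coordinates are pairs $(c,y)$ with $y\in\F_2^a$, and we draw each $t_{c,y}$ independently from $\nu_c$.

\begin{lemma}\label{lem:uniform}
For every constant $C_0$ there is an integer $C$ such that the following holds for large $M$. Suppose $N,\Lambda,1/\eta\le M^{C_0}$, and let $a=Cj$. Then with probability at least $0.99$, every $F\in\BW_{n+a}$ satisfies
\[
\Big|\,\E_y\sum_cL\big([F_{c,y}-t_{c,y}]\big)-\E_y\cost\big(F(\cdot,y)\big)\Big|\le\eta .
\]
\end{lemma}

\begin{proof}
Fix $F$. The first term is a sum of $2N2^a$ independent random variables in $[0,\Lambda2^{-a}]$, and the second is its expectation. By Hoeffding's inequality, the bound fails with probability at most
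\[
2\exp\big(-\eta^22^a/(N\Lambda^2)\big)\le2\exp\big(-M^{C-5C_0}\big).
\]
Both terms depend only on $F\bmod M$. We count these residues by applying Fact~\ref{fact:bw} to each of the $N$ vectors $F(x,\cdot)$. Since
\[
\sum_{d<2j}\binom ad\le(eC/2)^{2j}=M^{2\log(eC/2)},
\]
there are at most $\exp\big(M^{C_0+2+2\log(eC/2)}\big)$ residues. For large enough $C$, a union bound proves the lemma.
\end{proof}

\subsection{The Reduction}

It remains to choose noise distributions whose average losses satisfy \eqref{eq:separation}. This is the only step for finite $p$ that uses $p\ne2$.

\begin{lemma}\label{lem:noise}
Fix a rational $p\ge1$ with $p\ne2$. There are efficiently samplable symmetric integer random variables $\sigma_1,\sigma_2,\sigma_3$, bounded by $\poly(N)$, such that the functions
\[
W_j(u)=\E|u-\sigma_j|^p-\E|\sigma_j|^p
\]
satisfy the hypotheses of Lemma~\ref{lem:penalty}, and $W_2(1)\ge1/\poly(N)$.
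\end{lemma}

\begin{proof}
These functions are even and convex, and they vanish at $0$. Note that $B\le N$.

First suppose that $p>1$. Let $\sigma_j$ be uniform on $\{\pm A_j\}$, where $A_j\ge2B$. By Taylor's theorem, $W_j(u)=\Theta_p(A_j^{p-2}u^2)$ for $|u|\le B$. So \eqref{eq:separation} holds if $(A_j/A_{j+1})^{p-2}\ge C_pNB^2$ for $j=1,2$, with a suitable constant $C_p$. Choose an integer $Q=\poly(N)$ with $Q^{|p-2|}\ge C_pNB^2$. Take
\[
(A_1,A_2,A_3)=\begin{cases}2B\cdot(Q^2,Q,1)&\text{if }p>2,\\ 2B\cdot(1,Q,Q^2)&\text{if }p<2.\end{cases}
\]

For $p=1$, let $\sigma_1=0$ and let $\sigma_3$ be uniform on $\{\pm B\}$. Let $\beta$ be the largest power of $2$ that is at most $1/(8NB)$. Let $\sigma_2$ equal $0$ with probability $\beta$, and be uniform on $\{\pm B\}$ otherwise. On $[-B,B]$ we have $W_1(u)=|u|$, $W_2(u)=\beta|u|$, and $W_3(u)=0$.
\end{proof}

\begin{theorem}\label{thm:cvp}
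Let $p=\infty$, or let $p\ge1$ be a fixed rational number other than $2$. Given $n'$, a target $t\in\Z^{2^{n'+1}}$, and a rational $R$, it is $\NP$-hard under bounded-error randomized reductions to decide whether $\dist_p(t,\BW_{n'})\le R$.
\end{theorem}

\begin{proof}
We reduce from Fact~\ref{fact:x3c}, using the notation of Section~\ref{subsec:constraints}. In each case below we specify distributions $\nu_c$ supported in $[-A,A]$, with $B\le A\le\poly(N)$. Let $M$ be the least power of $2$ that is at least $16NA$. We sample $t$ as in Lemma~\ref{lem:uniform}, with $n'=n+a$, and assume that the conclusion of that lemma holds. The dimension is $2NM^{C}=\poly(|V|)$.

For $f\in\BW_n$, let $\bar f$ have real coordinates $[f_c]$. By Fact~\ref{fact:bw}, $\bar f\in\BW_n$. For each coordinate $c$, one of the following holds for all $\tau$ in the support of $\nu_c$:
\begin{equation}\label{eq:dichotomy}
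\begin{aligned}
&|\bar f_c|\le M/4\quad\text{and}\quad[f_c-\tau]=\bar f_c-\tau;\\
&|\bar f_c|>M/4\quad\text{and}\quad|[f_c-\tau]|\ge M/4-A\ge3NA.
\end{aligned}
\end{equation}

\emph{Finite $p$.} Let $\nu_c$ be the distribution of $w_c+\sigma_{\mathrm{type}(c)}$, with the noise from Lemma~\ref{lem:noise}. Use the loss $L(u)=|u|^p$ on $(-M/2,M/2]$, and put $\eta=W_2(1)/8$. Define
\[
\Phi(f)=\sum_c\E_{\tau\sim\nu_c}|f_c-\tau|^p=\Phi_0+\Psi(f),\qquad\text{where }\Phi_0=\sum_c\E|\sigma_{\mathrm{type}(c)}|^p .
\]
If all coordinates fall under the first case of \eqref{eq:dichotomy}, then $\cost(f)=\Phi(\bar f)$. Otherwise $\cost(f)\ge(3NA)^p\ge\Phi(0)$. So $\cost(f)\ge\min_{\BW_n}\Phi$ for every $f\in\BW_n$.

Suppose there is no exact hitting set. For every $F\in\BW_{n+a}$, each slice $F(\cdot,y)$ lies in $\BW_n$, and $|u|\ge|[u]|$ for all $u$. Lemmas~\ref{lem:valid}, \ref{lem:penalty}, and~\ref{lem:uniform} therefore give
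\[
2^{-a}\|F-t\|_p^p\ge\min_{\BW_n}\Phi-\eta\ge\Phi_0+\theta+\tfrac78W_2(1).
\]

Suppose instead that there is an exact hitting set. Let $f$ be the valid vector of Lemma~\ref{lem:valid}, and let $F(x,y)=f(x)$. Its entries are at most $B\le M/4$, so reduction modulo $M$ changes none of the differences $F_{c,y}-t_{c,y}$. Hence
\[
2^{-a}\|F-t\|_p^p\le\Phi(f)+\eta\le\Phi_0+\theta+\tfrac38W_2(1).
\]
The two bounds are at most $\poly(N)$ and differ by at least $1/\poly(N)$. So a rational radius $R$ that separates the cases can be computed in polynomial time.

\emph{The case $p=\infty$.} Give each coordinate an interval $[l_c,h_c]$. It is $\{w_c\}$ for pinned coordinates, $[0,D]$ for binary coordinates, and $[-B,B]$ for free coordinates. Let $\nu_c$ be uniform on the two values $l_c+B$ and $h_c-B$, which may coincide. A number is within distance $B$ of both values if and only if it lies in $[l_c,h_c]$. Take $A=2B$, $R=B$, $L(u)=\mathbf 1_{|u|>B}$, and $\eta=1/4$.

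If there is an exact hitting set, the valid vector of Lemma~\ref{lem:valid} lies in all the intervals. Repeating it over $y$ gives a lattice point within distance $B$ of $t$.

Conversely, suppose $\|F-t\|_\infty\le B$ for some $F\in\BW_{n+a}$. By Lemma~\ref{lem:uniform}, some slice $f=F(\cdot,y)$ has $\cost(f)\le1/4$. The cost is a multiple of $1/2$, so it is $0$. By \eqref{eq:dichotomy}, every coordinate of $\bar f$ lies in its interval. In particular (i) holds, so all entries of $\bar f$ are multiples of $D$, and the binary coordinates lie in $\{0,D\}$. Thus $\bar f$ is valid, and Lemma~\ref{lem:valid} gives an exact hitting set.
\end{proof}

\section{Discussion and Open Problems}\label{sec:discussion}

Is Euclidean CVP on $\BW_n$ $\NP$-hard? Our method cannot show this. An average of the functions $(u-\tau)^2$ has the same curvature whatever the distribution of $\tau$, so noise cannot create weights. Another approach would take the target to be half the sum of $N^{\Omega(1)}$ nearly orthogonal stabilizer vectors, and encode a problem in their inner products. One would then need to prove that the nearest lattice points are subset sums of those vectors. We do not know how to rule out other short lattice vectors at that scale.

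Is approximate stabilizer rank hard at constant error? This is the quantity used by sampling-based simulators \cite{BBC19}. Lemma~\ref{lem:fill} relies on each filled entry carrying many more bits than a stabilizer state does, and this fails at constant precision. Similarly, the filled entries account for almost all of the rank of our instances. So we obtain an additive gap of $N^{1-\eps}$, but no constant multiplicative gap. It would be interesting to prove hardness for states of rank $N^{o(1)}$, or to remove the randomness from either reduction.

Finally, our lower bounds are for worst-case inputs. The tensor powers of magic states that motivate the search proposed in \cite{GIKL24} are highly symmetric, and they may well be easier. Under rETH, any general method that finds optimal decompositions of such states in time $2^{2^{(1-\eps)n}}$ must fail on some other inputs. Which symmetries make the search tractable?

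\appendix

\section{Gap Hitting Set with Almost Linear Blowup}\label{app:gap}

We prove Lemma~\ref{lem:gap}. A \emph{label cover} instance is a bipartite graph with label sets $\Sigma_A$ and $\Sigma_B$ for its two sides, and a map $\pi:\Sigma_A\to\Sigma_B$ on each edge. A labeling satisfies an edge if $\pi$ sends the label of its left endpoint to the label of its right endpoint. The \emph{value} of the instance is the largest fraction of edges that a labeling satisfies.

\begin{theorem}[\cite{MR10}]\label{thm:mr}
For every constant $\delta>0$, there is a polynomial-time reduction from 3CNF formulas with $m$ clauses to label cover instances with at most $m^{1+o(1)}$ edges and label sets of constant size. Satisfiable formulas give value $1$, and unsatisfiable formulas give value at most $\delta$.
\end{theorem}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Apply Theorem~\ref{thm:mr} with $\delta=1/(200g^2)$. Let $m'$ be the number of edges. By taking disjoint copies, we may assume that $m\le m'\le m^{1+o(1)}$.

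We first make the graph regular, with constant degree. Replace each vertex $v$ by $\deg(v)$ copies, so that each side has $m'$ vertices. Repeat the following $d$ times. For each original vertex, choose a uniformly random bijection between its edges and its copies. Then insert every original edge between the two copies assigned to it. The result is a $d$-regular bipartite multigraph, and it has value $1$ if the original instance does.

Suppose the original value is at most $\delta$, and fix a labeling of the copies. Each inserted edge joins independent uniform copies of its endpoints. So the expected fraction of satisfied edges is the expected value of a random labeling of the original instance, which is at most $\delta$. Reveal the $2dm'$ assignments of edges to copies one at a time. Swapping two assignments affects at most two edges, so each step changes the conditional expected number of satisfied edges by at most $2$. By Azuma's inequality, the satisfied fraction exceeds $2\delta$ with probability at most $\exp(-\delta^2dm'/16)$. There are $(|\Sigma_A||\Sigma_B|)^{m'}$ labelings. For a large enough constant $d$, the new value is therefore at most $2\delta$ with probability $1-o(1)$.

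Next we build the hypergraph, following \cite{ABSS97}. Its vertices are the pairs consisting of a vertex of the regular instance and a label for it. For each edge $(a,b)$ with map $\pi$, and each $Y\subseteq\Sigma_B$, include the hyperedge
\[
\{(a,\sigma):\pi(\sigma)\notin Y\}\ \cup\ \{(b,\sigma'):\sigma'\in Y\}.
\]
Put $k=2m'$. For a suitable constant $\Delta$, this hypergraph is $\Delta$-bounded and has $|V|,|E|\le\Delta k$. A labeling that satisfies every edge gives an exact hitting set of size $k$.

Conversely, suppose there is a hitting set of size at most $gk$. Let $L(v)$ be the list of labels that it contains for $v$. For an edge $(a,b)$, the hyperedge with $Y=\pi(L(a))$ must be hit on the side of $b$. So $\pi(L(a))$ meets $L(b)$. At most $m'/4$ vertices have $|L(v)|>8g$, and they touch at most a quarter of the edges. Choosing each label uniformly from its list satisfies every other edge with probability at least $1/(64g^2)$. The value is thus at least $3/(256g^2)>2\delta$. This proves the second item of the lemma.
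\end{proof}

\end{document}
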